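# The Minimax Rate of Learning from Label Proportions for Every Proper Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), the learner receives $m$ random bags of $k$ examples and sees only the label histogram of each bag. Existing guarantees suggest that a bag is worth one labeled example. We show that this fails for cross-entropy. With $c$ classes, a finite class $\mathcal H$ and $t=\log|\mathcal H|/m$, the minimax cross-entropy regret is, up to one logarithmic factor,
$$\min\Big\{c^{\frac{k-1}{2k}}\,t^{\frac{k+1}{2k}},\;t^{\frac{k}{2k-1}}\Big\},$$
in both the realizable and the non-realizable setting. The bag size therefore changes the exponent of the rate. We then determine the realizable minimax rate of every proper loss, up to a squared logarithm and a constant depending only on $c$. A single predictor attains all these rates at once. The main tool is a new unbiased estimator that peels a function apart using one bag at a time.

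## 1 Introduction

In Learning from Label Proportions, feature vectors are visible individually, but labels are reported only as counts over groups called *bags*. A leading application is conversion prediction from aggregate advertising reports. Models there are trained and scored with log loss, and many of the probabilities they predict are very small.

The basic question is how much accuracy aggregation costs. For square loss the answer is known: the rate in the number of bags equals the supervised rate in the number of examples. For log loss, supervised learning has expected regret $\log|\mathcal H|/n$ from $n$ examples (Juditsky et al., 2008). The LLP rate was only known to lie between $m^{-1}$ and roughly $m^{-1/2}$, unless all predictions are bounded away from zero. We show that neither exponent is correct, and we find the correct rate for every proper loss.

**Related work.** Busa-Fekete et al. (2023) introduced unbiased loss estimates for random bags. Li et al. (2024) proved fast rates for noiseless classification, and Busa-Fekete et al. (2025) proved nearly optimal rates for square loss.

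Our starting point is Applebaum et al. (2025), whose estimator has variance independent of $k$. It gives regret of order $\sqrt t$ for general losses under moment conditions. It also gives regret of order $t$ for realizable binary problems under a curvature condition, which for log loss requires bounded logits. That paper leaves open fast rates for multi-class histograms and the correct dependence on $c$. Chen et al. (2026) extend the square-root rates from bags to general graphs of candidate correspondences. We know of no earlier LLP rate whose exponent depends on $k$.

Several of our ingredients have precedents.

- The last stage of our estimator is a two-bag version of the covariance estimator of Applebaum et al. (2025). The peeling stages are related to geometric resampling (Neu and Bartók, 2013).
- Blending survivors of a preselection comes from model aggregation (Audibert, 2007; Lecué and Mendelson, 2009; Mendelson, 2019).
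- Describing a rate by a modulus of continuity follows Donoho and Liu (1991).
- Our lower bounds hide one label among others, as in the shuffle model of privacy (Balle et al., 2019).

**Contributions.**

1. We construct an unbiased estimator that turns $m$ bags into the Bernstein-type accuracy of an explicit number of labeled examples (Theorem 3.2).
2. We derive non-realizable regret bounds for all bounded exp-concave losses. We also get regret $O(t)$ for the multi-class Brier score, free of both $k$ and $c$ (Theorem 3.3).
3. We determine the cross-entropy rate jointly in $m$, $k$, $c$ and $|\mathcal H|$ (Theorem 3.5). For binary labels it is $m^{-3/4}$ for pairs, $m^{-2/3}$ for triples, and $m^{-1/2-1/(2k)}$ in general.
4. We give a formula for the realizable rate of every proper loss (Theorem 4.1).

## 2 Preliminaries and Notation

Let $\mathcal Y=\{0,\dots,c-1\}$ with $c\ge2$, and let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. Its marginals are $\mu$ and $\nu$, and $\Pi=\mu\otimes\nu$. The conditional law of the label is $\eta(x)\in\Delta_c$. We write $\mathcal Dg$ and $\Pi g$ for the integrals of $g(x,y)$, and $e_r$ for the $r$-th unit vector.

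The population loss of a predictor is $\mathcal L(h)=\mathbb E[\ell(h(x),y)]$. Given a finite class $\mathcal H$, its regret is $\mathrm{Reg}(h)=\mathcal L(h)-\min_{h'\in\mathcal H}\mathcal L(h')$, where the minimum is assumed finite. Learners may output predictors outside $\mathcal H$.

Consider a loss $\ell:\Delta_c\times\mathcal Y\to[0,\infty]$ that is finite at predictions with positive coordinates. For a nonnegative vector $q$, put
$$\underline L(q)=\inf_{a\in\Delta_c}\sum_y q_y\,\ell(a,y),\qquad J(q,q')=\underline L\Big(\frac{q+q'}2\Big)-\frac{\underline L(q)+\underline L(q')}2 .$$
The function $\underline L$ is finite, concave and homogeneous of degree one, and $J\ge0$ is its *Jensen gap*. The loss is *proper* if $a=q$ attains the infimum for each $q\in\Delta_c$. Losses such as zero-one or exponential loss become proper when composed with their best response.

The problem is *realizable* if $\eta\in\mathcal H$. For strictly proper losses, this means that the Bayes predictor is in $\mathcal H$.

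### 2.1 The LLP problem

The data are $mk$ independent examples from $\mathcal D$, split into $m$ bags of size $k\ge2$. For each bag the learner sees the feature vectors and the histogram of the labels. This is the *full histogram* setting of Applebaum et al. (2025).

The letter $C$ denotes absolute constants, and $C_c$ denotes constants depending only on $c$. Neither depends on $k$ or on the loss. Define
$$\rho(t)=\min\Big\{c^{\frac{k-1}{2k}}\,t^{\frac{k+1}{2k}},\;t^{\frac{k}{2k-1}}\Big\}.$$
For $t\le1$, set $\kappa=\max\{(t/c)^{1/(2k)},\,t^{1/(2k-1)}\}\le1$ and $\Lambda=\min\{c,1/\kappa\}$. Then
$$t=\Lambda\kappa^{2k},\qquad \rho(t)=\Lambda\kappa^{k+1}.\tag{1}$$

## 3 A Peeling Estimator for Arbitrary Losses

We estimate $\mathcal Dg$ for a bounded function $g\ge0$ from $4N$ bags, where $N\ge1$ is a parameter. Whichever label of a bag belongs to $x_1$, the value of $g$ on that example is at least the minimum of $g(x_1,\cdot)$ over the bag's labels. We record this minimum and remove the matching part of $g$.

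Write $x_1,\dots,x_k$ for the features of the current bag, and $\tilde y_1,\dots,\tilde y_k$ for its labels in uniformly random order. Start from $g_0=g$ and use a fresh bag at each step.

**Label steps.** For $j=1,\dots,N$, set
$$U_j=\min_{i\le k}g_{j-1}(x_1,\tilde y_i),\qquad g_j(x,y)=\Big(g_{j-1}(x,y)-\min_{i<k}g_{j-1}(x,\tilde y_i)\Big)_+ .$$

**Feature steps.** For $j=N+1,\dots,2N$, set
$$U_j=\min_{i\le k}g_{j-1}(x_i,\tilde y_1),\qquad g_j(x,y)=\Big(g_{j-1}(x,y)-\min_{i<k}g_{j-1}(x_i,y)\Big)_+ .$$

**Remainder.** For bags $z,z'$, let $T(z,z')$ be the sum of $g_{2N}(x,y)$ over the $k$ features $x$ of $z$ and the $k$ labels $y$ of $z'$. Put
$$V(z,z')=\frac{T(z,z)+T(z',z')-T(z,z')-T(z',z)}{2k}+\frac{T(z,z')}{k^2}.$$
Let $\bar V$ be the average of $V$ over $N$ fresh pairs of bags.

The estimator is $\mathrm{Peel}_N(g)=\sum_{j\le2N}U_j+\bar V$. For signed $g$ it is $\mathrm{Peel}_N(g_+)-\mathrm{Peel}_N(g_-)$. It needs no knowledge of $\mu$ or $\nu$. All proofs are in the appendices.

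**Lemma 3.1.** *For every bounded $g$, the estimator $\mathrm{Peel}_N(g)$ has mean $\mathcal Dg$ and variance at most $4\,\mathcal Dg^2+200\,\Gamma_N(g)/N$, where $\kappa_N=N^{-1/(k-1)}$ and*
$$\Gamma_N(g)=\sum_{y}\min\{\nu_y,\kappa_N\}\,\min\big\{\mathbb E_x[g(x,y)^2],\ \kappa_N\|g\|_\infty^2\big\}.$$

The first term is what one labeled example would give. The second comes from mismatched feature–label pairs, and peeling shrinks it faster than averaging does. Choosing $N$ to balance the two gives the following.

**Theorem 3.2.** *Let $\mathcal G$ be a finite family of functions with $|g|\le b$, and let $t=\log(2|\mathcal G|/\delta)/m$. From $m$ bags one can compute numbers $\hat g$ such that, with probability at least $1-\delta$, for all $g\in\mathcal G$,*
$$|\hat g-\mathcal Dg|\le C\Big(\sqrt{\rho(t)\,\mathcal Dg^2}+b\,\rho(t)\Big).\tag{2}$$
*With $N=1$ one obtains instead*
$$|\hat g-\mathcal Dg|\le C\Big(\sqrt{t\,(\mathcal Dg^2+\Pi g^2)}+b\,t\Big).\tag{3}$$

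Bound (2) is Bernstein's inequality for labeled data with $t$ replaced by $\rho(t)$.

### 3.1 A tournament with a final blend

For $h,h'\in\mathcal H$, let $g_{h,h'}(x,y)=\ell(h(x),y)-\ell(h'(x),y)$. We call the loss *$b$-curved on $\mathcal H$* if $|g_{h,h'}|\le b$ and, for all $h,h',x,y$,
$$\ell\Big(\frac{h(x)+h'(x)}2,y\Big)\le\frac{\ell(h(x),y)+\ell(h'(x),y)}2-\psi_{h,h'}(x,y),\tag{4}$$
with $\psi_{h,h'}=g_{h,h'}^2/b$. It is *uniformly $b$-curved* if this holds with $\psi_{h,h'}(x,y)=\max_{y'}g_{h,h'}(x,y')^2/b$.

**Algorithm 1** (with tolerance $\xi$).

1. Compute the estimates $\hat g_{h,h'}$ and $\hat\psi_{h,h'}$ of Theorem 3.2 for all ordered pairs.
2. Eliminate $h$ if $\hat g_{h,h'}>\hat\psi_{h,h'}/9+2\xi$ for some $h'$.
3. Choose survivors $h_1,h_2$, possibly equal, that maximize $\hat\psi_{h_1,h_2}$. Output $\hat h=(h_1+h_2)/2$.

**Theorem 3.3.** *Let $\mathcal D$ be arbitrary and $t=\log(2|\mathcal H|/\delta)/m$. For a suitable $\xi$, with probability at least $1-\delta$,*

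- *$\mathrm{Reg}(\hat h)\le Cb\,\rho(t)$ if the loss is $b$-curved on $\mathcal H$;*
- *$\mathrm{Reg}(\hat h)\le Cb\,t$ if it is uniformly $b$-curved.*

**Example 3.4.** For the Brier score $\ell(a,y)=\|a-e_y\|_2^2$, the midpoint of $a$ and $a'$ gains $\|a-a'\|_2^2/4$. Loss differences are at most $2\sqrt2\,\|a-a'\|_2$. The loss is thus uniformly $32$-curved, and the regret is $O(t)$ for all $k$ and $c$, without realizability.

For a $\lambda$-exp-concave loss, the midpoint gains at least $\lambda^{-1}\log\cosh(\lambda g/2)$. Integrating $\tanh v\ge v/(1+v)$ gives $\log\cosh v\ge v^2/(2+2|v|)$. So if $|g_{h,h'}|\le B$, the loss is $(8/\lambda+4B)$-curved.

### 3.2 The rate for cross-entropy

**Theorem 3.5.** *Let $\ell(a,y)=-\log a_y$.*

*(i) For every $\mathcal H$ with $t=\log(2|\mathcal H|/\delta)/m\le1$, there is a learner that, for every $\mathcal D$, has regret at most $C\rho(t)\log(cm)$ with probability at least $1-\delta$.*

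*(ii) For every $K\ge2$ with $t=(\log K)/m\le1$, there are a feature distribution and a class of size $K$ with the following property. Every learner has regret at least $\rho(t)/C$ with probability at least $1/4$, for some $\eta\in\mathcal H$. In this class $|g_{h,h'}|\le1$.*

By the last sentence, the first bound of Theorem 3.3 is tight up to an absolute constant at fixed confidence. Up to logarithms, the number of bags needed for cross-entropy regret $\beta$ is
$$m\asymp\frac{\log|\mathcal H|}{\beta}\,\min\Big\{\Big(\frac c\beta\Big)^{\frac{k-1}{k+1}},\ \Big(\frac1\beta\Big)^{\frac{k-1}{k}}\Big\}.$$
It grows polynomially with $c$ until $c\approx\beta^{-1/k}$, and then saturates.

The hard binary instance resembles a conversion problem. A group of mass $\kappa$ converts at a rate of order $\kappa^k$, and everyone else converts at rate $\kappa$. The group's rate shows in three ways: in bags lying entirely inside the group, in bags where everyone converts, and in a small shift of the counts. Each gives information of order $\kappa^{2k}$ per bag, while the regret at stake is $\kappa^{k+1}$. The three stages of the estimator use these three sources.

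## 4 The Rate of Every Proper Loss

For $u,u'\ge0$, define
$$d_t(u,u')=\max\Big\{1,\ \frac{(u-u')^2}{t\,(u+u')^{1/k}},\ \Big(\frac{(u-u')^2}{t\,(u+u')}\Big)^{1/k}\Big\},$$
with $d_t(0,0)=1$, and write $d_t(u)=d_t(0,u)$. As the proofs show, $1/d_t(u,u')$ governs the mass of a region on which class probabilities $u$ and $u'$ can be confused.

For a class $r$ and a distribution $w$ on the other classes, let $q_u=ue_r+(1-u)w$. The *modulus* of a proper loss is
$$\omega_\ell(t)=\sup_{r,\,w}\ \sup_{u,u'\in[0,1]}\ \frac{J(q_u,q_{u'})}{\max\{d_t(u,u'),\,d_t(1-u,1-u')\}}.$$
It is nondecreasing, and $\omega_\ell(st)\le s\,\omega_\ell(t)$ for $s\ge1$. We call the numbers $1/2,1/4,\dots$ *dyadic*.

**Algorithm 2.**

1. Let $h\in\mathcal H$ maximize the likelihood of the histograms given the features.
2. For each class $r$, let $\tau_r$ be the largest dyadic $u$ such that the fraction of observed features with $h_r(x)\le u$ is less than $2/d_t(u)$.
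3. Let $f_r(x)=\max\{h_r(x),\tau_r\}$ and output $\hat h=f/\|f\|_1$.

**Theorem 4.1.**

*(i) Suppose $\eta\in\mathcal H$ and $t=3\log(3c|\mathcal H|/\delta)/m\le1$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, simultaneously for all proper losses,*
$$\mathrm{Reg}(\hat h)\le C_c\,\omega_\ell(t)\log^2(e/t).$$

*(ii) For every proper loss and every $K\ge2$ with $t=(\log K)/m\le1$, there are a feature distribution and a class of size $K$ with the following property. Every learner has regret at least $\omega_\ell(t)/C$ with probability at least $1/4$, for some $\eta\in\mathcal H$.*

**Example 4.2.** Take binary labels and a Bayes risk with curvature of order $(u(1-u))^{-\gamma}$, where $0\le\gamma<2$. This includes the symmetric Beta family of Buja et al. (2005) in that range.

For $v=u+u'\le1$, the Jensen gap is of order $(u-u')^2v^{-\gamma}$. For fixed $v$, the resulting ratio is largest at $|u-u'|=v$. It is then a piecewise power of $v$, with breakpoints at $t$ and $\sqrt t$. Hence
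$$\omega_\ell(t)\asymp\max\big\{t,\ \ t^{\,1-\frac\gamma2+\frac1{2k}},\ \ t^{\,2-\gamma}\big\}.$$

| Loss | $\gamma$ | Realizable LLP rate, up to logarithms |
|---|---|---|
| Square | $0$ | $t$ |
| Log | $1$ | $t^{1/2+1/(2k)}$ |
| Exponential | $3/2$ | $t^{1/4+1/(2k)}$ |

In this family the fast rate survives aggregation exactly when $\gamma\le1/k$. For a general proper loss, $\omega_\ell(t)=O(t)$ if and only if
$$J(q_u,q_{u'})=O\Big(\frac{(u-u')^2}{\min\{u+u',\,2-u-u'\}^{1/k}}\Big)$$
uniformly. Sufficiency follows from the middle term of $d_t$. Necessity follows because that term dominates as $t\to0$.

## 5 Conclusions and Limitations

The cost of aggregation depends on how sharply the loss curves near the boundary of the simplex. For the Brier score, a bag does the work of a labeled example. For cross-entropy, even bags of size two change the exponent.

Logarithmic gaps remain in Theorems 3.5 and 4.1. Theorem 4.1 assumes realizability, and our proof gives a constant $C_c$ of size $c^{O(c)}$. Both algorithms enumerate the class, so the guarantees are statistical. We do not treat multi-class reports that contain only the sum of the labels.

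## References

- L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
- A. Buja, W. Stuetzle, Y. Shen. Loss functions for binary class probability estimation and classification. Manuscript, 2005.
- R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. NeurIPS, 2023.
- R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. ICML, 2025.
- A. Chen, C. Gentile, H. Kaplan, T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.
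- A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. Annals of Statistics, 2008.
- G. Lecué, S. Mendelson. Aggregation via empirical risk minimization. Probability Theory and Related Fields, 2009.
- G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. COLT, 2024.
- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics, 2019.
- S. Mendelson. An unrestricted learning procedure. Journal of the ACM, 2019.
- G. Neu, G. Bartók. An efficient algorithm for learning with semi-bandit feedback. ALT, 2013.

## Appendix A: Upper Bounds of Section 3

### A.1 Proof of Lemma 3.1

It suffices to prove unbiasedness and the variance bound $2\mathcal Dg^2+50\Gamma_N(g)/N$ for $g\ge0$. The signed case follows from $\mathrm{Var}(X-Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$.

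**The remainder estimate.** Condition on $\phi=g_{2N}$. Let $(x_i,y_i)$ and $(x_i',y_i')$ be the true examples of $z$ and $z'$. Put
$$D_{ij}=\phi(x_i,y_j)+\phi(x_i',y_j')-\phi(x_i,y_j')-\phi(x_i',y_j),$$
so that $V=\frac1{2k}\sum_{i,j}D_{ij}+k^{-2}T(z,z')$.

We have $\mathbb ED_{ii}=2(\mathcal D\phi-\Pi\phi)$, $\mathbb ED_{ij}=0$ for $i\ne j$, and $\mathbb E T(z,z')=k^2\Pi\phi$. Hence $\mathbb EV=\mathcal D\phi$.

For $i\ne j$, exchanging the $i$-th examples of the two bags reverses the sign of both $D_{ij}$ and $D_{ji}$. So off-diagonal terms with different index sets are orthogonal. Each has $L^2$ norm at most $4\sqrt{\Pi\phi^2}$, so together they contribute at most $3\sqrt{\Pi\phi^2}$ to the norm of $V$. The diagonal contributes at most $\sqrt{\mathcal D\phi^2}+\sqrt{\Pi\phi^2}$, and the last term at most $\sqrt{\Pi\phi^2}$. Therefore
$$\mathbb EV^2\le2\mathcal D\phi^2+50\,\Pi\phi^2.\tag{5}$$

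**The peeled parts.** Let $\phi_j=g_{j-1}-g_j\ge0$. In a label step,
$$\phi_j(x,y)=\min\Big\{g_{j-1}(x,y),\ \min_{i<k}g_{j-1}(x,\tilde y_i)\Big\}.$$
The $\tilde y_i$ are independent with law $\nu$. So, given the earlier bags, $\phi_j(x,y)$ at a fresh $(x,y)\sim\mathcal D$ has the same law as $U_j$. Indeed, both are minima of $g_{j-1}(x,\cdot)$ over the true label of $x$ and $k-1$ independent labels. The same holds in a feature step, with features and labels exchanged.

It follows that
$$\mathrm{Peel}_N(g)-\mathcal Dg=\sum_{j\le2N}(U_j-\mathcal D\phi_j)+(\bar V-\mathcal Dg_{2N})$$
is a sum of martingale differences. Since $U_j$ and $\mathcal D\phi_j$ are nonnegative, the $j$-th difference has second moment at most $2\,\mathbb E\,\mathcal D\phi_j^2$. The functions $\phi_j$ and $g_{2N}$ are nonnegative and add up to $g$, so their squares add up to at most $g^2$. With (5), the variance is at most
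$$2\mathcal Dg^2+\frac{50}N\,\mathbb E\,\Pi g_{2N}^2 .$$

**The size of the remainder.** We use
$$\int_0^1(1-u^{k-1})^N\,du\le\int_0^\infty e^{-Nu^{k-1}}du\le\kappa_N.\tag{6}$$
Fix $y$. If $\tilde y_1=\dots=\tilde y_{k-1}=y$ in some label step, then $g_N(\cdot,y)\equiv0$. This fails to happen with probability $(1-\nu_y^{k-1})^N$. By (6) and monotonicity of the integrand, $\nu_y(1-\nu_y^{k-1})^N\le\min\{\nu_y,\kappa_N\}$.

Now condition on $g_N$. By induction over the feature steps,
$$g_{2N}(x,y)=\Big(g_N(x,y)-\max_j\min_{i<k}g_N(x_{j,i},y)\Big)_+,$$
where $x_{j,i}$ are the features used in step $j$. Let $S(x)=\mu\{x':g_N(x',y)\ge g_N(x,y)\}$. The displayed quantity is positive with probability at most $(1-S(x)^{k-1})^N$. For $x\sim\mu$, the variable $S(x)$ stochastically dominates a uniform variable. So by (6), this probability averages to at most $\kappa_N$.

Since $g_{2N}\le g$, the conditional mean of $\mathbb E_x[g_{2N}(x,y)^2]$ is at most $\min\{\mathbb E_x[g(x,y)^2],\kappa_N\|g\|_\infty^2\}$. Combining the two estimates gives $\mathbb E\,\Pi g_{2N}^2\le\Gamma_N(g)$. ∎

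### A.2 Proof of Theorem 3.2

We use the median-of-means bound (Lugosi and Mendelson, 2019, Theorem 2). Take $\lceil8\log(1/\delta')\rceil$ groups of $n_0$ i.i.d. variables with variance $\sigma^2$. The median of the group averages is within $2\sigma/\sqrt{n_0}$ of the mean, with probability at least $1-\delta'$.

Apply this with $\delta'=\delta/|\mathcal G|$ to copies of $\mathrm{Peel}_N(g)$ computed from disjoint blocks of $4N$ bags. If there is at least one block per group, then for all $g\in\mathcal G$,
$$|\hat g-\mathcal Dg|\le C\sqrt{Nt\,\mathcal Dg^2+t\,\Gamma_N(g)}.$$
Otherwise $Nt\ge1/C$, and $\hat g=0$ has error at most $b\le CbNt$.

Taking $N=1$ gives (3), because $\Gamma_1(g)\le\Pi g^2$. Bound (2) is trivial for $t>1$. For $t\le1$, take $N=\lceil\kappa^{1-k}\rceil$. By (1), $Nt\le2\rho(t)$ and $t\,\Gamma_N(g)\le tb^2\Lambda\kappa^2=b^2\rho(t)^2$. ∎

### A.3 Proofs of Theorem 3.3 and Theorem 3.5(i)

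Fix a pair, drop the subscripts, and let $G=\mathcal D\psi$. Both $g$ and $\psi$ are bounded by $b$, and both have square at most $b\psi$. In the uniformly curved case, $\psi$ does not depend on $y$, so also $\Pi\psi=G$.

Apply (2) in the curved case and (3) in the uniformly curved case. By the AM–GM inequality, with probability at least $1-\delta$, for all pairs,
$$|\hat g-\mathcal Dg|\le G/10+\xi,\qquad|\hat\psi-G|\le G/10+\xi,$$
where $\xi=Cb\rho(t)$ or $\xi=Cbt$ respectively. These imply $|\hat g-\mathcal Dg|\le\hat\psi/9+10\xi/9$.

A best hypothesis $h^\star\in\mathcal H$ therefore survives. Every survivor $h$ satisfies
$$\mathrm{Reg}(h)=\mathcal Dg_{h,h^\star}\le\tfrac29\hat\psi_{h,h^\star}+\tfrac{28}9\xi\le\tfrac29\hat\psi_{h_1,h_2}+\tfrac{28}9\xi .$$
With $G=\mathcal D\psi_{h_1,h_2}$, condition (4) gives
$$\mathrm{Reg}(\hat h)\le\tfrac29\big(\tfrac{11}{10}G+\xi\big)+\tfrac{28}9\xi-G\le4\xi .$$
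This proves Theorem 3.3.

For Theorem 3.5(i), mix each hypothesis with the uniform prediction, with weight $1/(2m)$. This raises each loss by at most $1/m\le C\rho(t)$ and bounds loss differences by $\log(2cm)$. Cross-entropy is $1$-exp-concave, so Example 3.4 and Theorem 3.3 apply with $b=8+4\log(2cm)$. ∎

## Appendix B: Lower Bounds

### B.1 The instance

Fix integers $K\ge2$ and $R\ge1$, and positive numbers $a,p,\epsilon,\theta$ with
$$Ra\le\tfrac14,\qquad Rp\le\tfrac14,\qquad\theta\le\epsilon\le\tfrac12,\qquad\text{and }\epsilon\le p\text{ if }R\ge2 .$$
A feature is a pair $(v,s)$. The *type* $v$ takes each of the values $1,\dots,R$ with probability $a$, and equals $0$ otherwise. The vector $s\in\{\pm1\}^K$ is uniform and independent of $v$.

Hypothesis $h_j$ gives probability $p$ to each class in $\{1,\dots,R\}\setminus\{v\}$. If $v\ge1$, it gives probability $\epsilon+s_j\theta$ to class $v$. Class $0$ receives the rest. Let $P_j$ be the law of a bag under $h_j$, and let $P_0$ be its law when $\theta$ is replaced by $0$.

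**Lemma B.1.**
$$\mathrm{KL}(P_j\|P_0)\le256\,Ra\theta^2\Big(\frac1p+\frac{(2a+2p)^{k-1}}\epsilon\Big).$$

*Proof.* Let $\sigma_i$ be the $j$-th sign of example $i$, and let $\mathbf n$ be the histogram. Averaging over the signs turns the conditional law of $\mathbf n$ under $P_j$ into its law under $P_0$. The signs are independent, so
$$\mathrm{KL}(P_j\|P_0)=I(\sigma_{1:k};\mathbf n\mid v_{1:k})\le k\,I(\sigma_1;\mathbf n\mid v_{1:k},\sigma_{2:k}).\tag{7}$$

Fix the conditioning. There is no information if $v_1=0$, so suppose $v_1=r\ge1$. Let $Q_1$ be the law of the first label averaged over $\sigma_1$, and let $Q_i$ be the law of label $i\ge2$. The label vector has law $Q+\sigma_1\theta\Sigma$, where
$$Q=Q_1\otimes\dots\otimes Q_k,\qquad\Sigma=(e_r-e_0)\otimes Q_2\otimes\dots\otimes Q_k .$$
Suppose a function $\varphi$ of the label vector is such that $\varphi Q$ and $\Sigma$ induce the same signed measure on histograms. Then the likelihood ratio of the histogram is $1+\sigma_1\theta\,\mathbb E_Q[\varphi\mid\mathbf n]$. Bounding KL by $\chi^2$, the information is at most $\theta^2\,\mathbb E_Q\varphi^2$. We construct such a $\varphi$ by moving the perturbation from the first example to the others.

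Call example $i\ge2$ a *partner* if $v_i\ne r$, and let $M$ be the number of partners. Our assumptions give $Q_1(0)\ge1/2$. For each partner they give $Q_i(r)=p$, $Q_i(0)\ge1/2$, and $Q_i(y)\le2Q_1(y)$ for all $y\ne r$. Define
$$\chi_i=\frac{\mathbf 1\{y_i=r\}}{Q_i(r)}-\frac{\mathbf 1\{y_i=0\}}{Q_i(0)},\qquad W_i=\frac{Q_i(y_1)}{Q_1(y_1)}\,\mathbf 1\{y_1\ne r\}.$$
Under $Q$ we have $\mathbb E\chi_1^2\le2/\epsilon$. For partners, $\mathbb E\chi_i=0$, $\mathbb E\chi_i^2\le3/(2p)$ and $\mathbb EW_i^2\le2$.

Arrange the partners on a cycle. For $0\le l<M$, put
$$T_{i,l}=W_i\,\chi_i\,\mathbf 1\{\text{the }l\text{ partners preceding }i\text{ have label }r\},$$
and set
$$\varphi=\frac1M\sum_{l<M}\sum_iT_{i,l}+\chi_1\mathbf 1\{\text{all partners have label }r\}.$$
The first term is absent when $M=0$.

To check this choice, start at any partner and scan the cycle until a label other than $r$ appears. Exchanging coordinates $1$ and $i$ turns $T_{i,l}Q$ into the restriction of $\Sigma$ to the event that the scan started $l$ places before $i$ stops at $i$. The exchange preserves histograms. The last term of $\varphi$ covers the event that the scan finds no such label. Averaging over the $M$ starting points shows that $\varphi$ has the required property.

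We have $\mathbb ET_{i,l}^2\le3p^{l-1}$. Also $\mathbb E[T_{i,l}T_{i',l}]=0$ unless $i'$ is $i$ or one of its $l$ predecessors, since otherwise $\chi_{i'}$ is an independent centered factor. Hence
$$\mathbb E\Big(\frac1M\sum_iT_{i,l}\Big)^2\le\frac{3(l+1)p^{l-1}}M .$$
Summing the norms over $l$, with $p\le1/4$, gives
$$\mathbb E_Q\varphi^2\le\frac{96}{Mp}\mathbf 1\{M\ge1\}+\frac{4p^M}\epsilon .$$

Finally, $M\sim\mathrm{Bin}(k-1,1-a)$. Thus $\mathbb E[\mathbf 1\{M\ge1\}/M]\le\mathbb E[2/(M+1)]\le8/(3k)$ and $\mathbb Ep^M\le(a+p)^{k-1}$. Insert these in (7), using $\mathbb P(v_1\ge1)=Ra$ and $k\le2^{k-1}$. ∎

We may also pass each label independently through a fixed random map into $\mathcal Y$. The new histogram can be simulated from the old one, so Lemma B.1 still holds. Let $J_0$ be the smallest Jensen gap between the two resulting label laws of a type $v\ge1$.

**Lemma B.2.** *Let the loss be proper, and suppose the bound in Lemma B.1 is at most $(\log K)/(8m)$. Then every learner has regret at least $RaJ_0/2$ with probability at least $1/4$, under some $h_j$.*

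*Proof.* For any prediction, its regrets under label laws $q$ and $q'$ add up to at least $2J(q,q')$. Two hypotheses differ on a set of mass $Ra/2$. So the regrets of any predictor under two distinct hypotheses add up to at least $RaJ_0$.

A learner violating the lemma would therefore identify a uniformly random $j$ with probability at least $3/4$. By Fano's inequality, the mutual information between $j$ and the data would be at least the binary divergence $\mathrm{kl}(3/4\,\|\,1/K)\ge\frac16\log K$. (Check $K=2$ directly, and use $\mathrm{kl}\ge\frac34\log K-0.57$ for $K\ge3$.) But this information is at most $m\max_j\mathrm{KL}(P_j\|P_0)\le\frac18\log K$. ∎

### B.2 Proof of Theorem 3.5(ii)

With $\kappa$ and $\Lambda$ as in (1), choose
$$R=\min\{c-1,\lfloor1/\kappa\rfloor\},\qquad a=p=\kappa/4,\qquad\epsilon=\kappa^k/4,\qquad\theta=\epsilon/16 .$$
Then $\Lambda/2\le R\le\Lambda$. Spread label $0$ uniformly over itself and the unused classes. All log-likelihood ratios between hypotheses are then at most $1$.

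The bound in Lemma B.1 equals $R\kappa^{2k}/8\le t/8$. The Jensen gap of cross-entropy is a sum of nonnegative terms, one per class. With $z=\theta/\epsilon$, the term of class $v$ is
$$\tfrac\epsilon2\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]\ge\tfrac{\epsilon z^2}2=\tfrac{\epsilon}{512}.$$
Lemma B.2 gives regret at least $2^{-15}\Lambda\kappa^{k+1}=2^{-15}\rho(t)$. ∎

### B.3 Proof of Theorem 4.1(ii)

We may assume $\omega_\ell(t)>0$. Choose $r,w,u,u'$ achieving at least half of the supremum, and let $d$ be the corresponding denominator. Suppose first that $u+u'\le1$. Take
$$R=1,\qquad\epsilon=\frac{u+u'}2,\qquad\theta=\frac{|u-u'|}2,\qquad p=\frac{\epsilon^{1/k}}4,\qquad a=\frac1{6144\,d}.$$
Map label $1$ to class $r$ and label $0$ to a draw from $w$. Then $J_0=J(q_u,q_{u'})$.

We have $(2a+2p)^{k-1}\le(4a)^{k-1}+(4p)^{k-1}\le d^{1-k}+\epsilon^{1-1/k}$. So the bound in Lemma B.1 is at most
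$$\frac1{24}\Big(\frac{5\theta^2}{d\,\epsilon^{1/k}}+\frac{\theta^2}{d^k\epsilon}\Big)\le\frac1{24}\Big(\frac{5t}2+\frac t2\Big)=\frac t8,$$
by the definition of $d_t$. Lemma B.2 gives regret at least $aJ_0/2\ge\omega_\ell(t)/C$.

If $u+u'>1$, use $1-u$ and $1-u'$, and exchange the images of the two labels. ∎

## Appendix C: Proof of Theorem 4.1(i)

We use three properties of $d_t(u,u')$ without further comment.

- It increases with $|u-u'|$ and decreases with $u+u'$.
- It changes by a bounded factor when $t$, $|u-u'|$ or $u+u'$ does, uniformly in $k$.
- It equals $1$ when $|u-u'|\le t$.

Also, $d_t(u)\le1/t$ for $u\le1$.

### C.1 What the data guarantee

Let $\mathrm{Hel}^2(h,\eta)=\int(\sqrt{dP_h}-\sqrt{dP_\eta})^2$, where $P_h$ and $P_\eta$ are the bag laws with feature distribution $\mu$.

**Lemma C.1.** *With probability at least $1-\delta$, the hypothesis $h$ chosen by Algorithm 2 has $\mathrm{Hel}^2(h,\eta)\le t$. Moreover, for every $r$,*
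$$\mu\{h_r\le\tau_r\}\le\frac4{d_t(\tau_r)},\qquad\mu\{h_r\le u\}\ge\frac1{d_t(u)}\ \text{ for all dyadic }u>\tau_r.\tag{8}$$

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A hypothesis with $\mathrm{Hel}^2>t$ then has likelihood at least that of $\eta$ with probability at most $e^{-mt/2}$.

For each $h\in\mathcal H$ and each $r$, consider two dyadic numbers, when they exist. Let $u_1$ be the smallest with $\mu\{h_r\le u\}>4/d_t(u)$, and let $u_2$ be the largest with $\mu\{h_r\le u\}<1/d_t(u)$. Since $1/d_t(u)\ge t$, Chernoff bounds show that the empirical fraction is at least $2/d_t(u_1)$ at $u_1$ and below $2/d_t(u_2)$ at $u_2$. Each statement fails with probability at most $e^{-mt/3}$.

By monotonicity these statements give $u_2\le\tau_r<u_1$, which implies (8). The total failure probability is at most $3c|\mathcal H|e^{-mt/3}=\delta$. ∎

Also $\tau_r\ge t/2$, because $d_t(u)=1$ for $u\le t$.

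Attach an independent uniform variable to each feature. This leaves the Hellinger distance unchanged and lets us choose subsets of any prescribed mass.

**Lemma C.2.** *Suppose $\mathrm{Hel}^2(h,\eta)\le t$. Let $A$ be a set of features of mass $a>0$, and let $u,u'$ be the averages of $h_r,\eta_r$ over $A$. Then $a\,d_{Ct}(u,u')\le1$.*

*Proof.* Let $T$ be a possibly randomized statistic of $n_0$ bags. Cauchy–Schwarz and subadditivity of the squared Hellinger distance give
$$(\mathbb E_hT-\mathbb E_\eta T)^2\le2n_0t\,(\mathbb E_hT^2+\mathbb E_\eta T^2).\tag{9}$$
Put $s=u+u'$, which we may assume is positive.

First let $T$ indicate that all features of one bag lie in $A$ and that $\tilde y_1=r$. Its two means are $a^ku$ and $a^ku'$. So (9) gives $a^k(u-u')^2\le2ts$.

Next let $T=\mathrm{Peel}_N(g)$, with $g=\mathbf 1\{x\in A,\,y=r\}$ and $N=\lceil s^{1/k-1}\rceil\le3s^{1/k-1}$. Its two means are $au$ and $au'$. Under either law, $\Gamma_N(g)/N\le aN^{-k/(k-1)}\le as$. By Lemma 3.1, both second moments are at most $Cas$. So (9) gives $a(u-u')^2\le Cts^{1/k}$.

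These two inequalities and $a\le1$ are the claim. ∎

**Lemma C.3.** *On the event of Lemma C.1, for every $r$:*

*(a) $\mathbb E_x\,d_t(f_r,\eta_r)\le C\log^2(e/t)$.*

*(b) For dyadic $u>\tau_r$, the set $B_u=\{h_r\le u<\eta_r,\ \eta_r>2h_r\}$ satisfies $\mathbb E_x[\eta_r\mathbf 1_{B_u}]\le Cu/d_t(u)$.*

*Proof.* (a) Where $h_r\le\tau_r$ and $\eta_r\le2\tau_r$, we have $d_t(f_r,\eta_r)\le d_t(\tau_r)$. By (8), this region contributes at most $4$. Elsewhere $d_t(f_r,\eta_r)\le d_t(h_r,\eta_r)$.

Points with $|h_r-\eta_r|\le t$ contribute at most $1$. Split the remaining points by the sign of $h_r-\eta_r$ and by the values of $|h_r-\eta_r|$ and $h_r+\eta_r$ up to factors of two. This gives $O(\log^2(e/t))$ cells. On each cell, $d_t(h_r,\eta_r)$ is within a constant factor of its value at the cell averages. By Lemma C.2, each cell contributes at most $C$.

(b) Lemma C.2 gives an absolute constant $C_1\ge2$ with the following property. If a set $A$ has averages satisfying $\bar\eta_r\ge2\bar h_r$, then $\mu(A)\,d_{C_1t}(\bar\eta_r)\le1$. Applied to $B_u$, this yields $\mu(B_u)\le C_1/d_t(u)$.

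By (8), we can enlarge $B_u$ inside $\{h_r\le u\}$ to a set $A$ of mass $\max\{\mu(B_u),1/d_t(u)\}$. Suppose that its average $\bar\eta_r$ exceeds $C_1u$. Since $u\ge2\tau_r\ge t$, we have $d_t(u)=\max\{u^{2-1/k}/t,\,(u/t)^{1/k}\}$. Comparing term by term gives $d_{C_1t}(\bar\eta_r)>d_t(u)\ge1/\mu(A)$, a contradiction. Hence
$$\mathbb E_x[\eta_r\mathbf 1_{B_u}]\le\mu(A)\,C_1u\le C_1^2\,u/d_t(u).\qquad∎$$

### C.2 A pointwise regret bound

Fix a proper loss and write $\omega=\omega_\ell(t)$.

**Lemma C.4.** *Let $f\in(0,1]^c$ with $\|f\|_1\ge1$, and let $\eta\in\Delta_c$. The regret of predicting $f/\|f\|_1$ under $\eta$ is at most*
$$C_c\,\omega\sum_r\Big[d_t(f_r,\eta_r)+\mathbf 1\{\eta_r>2f_r\}\sum_{\substack{u\text{ dyadic}\\ f_r<u<\eta_r}}\frac{\eta_r}u\,d_t(u)\Big].$$

*Proof.* For $q\ge0$, define $F(q)=\sum_yq_y\,\ell(f/\|f\|_1,y)-\underline L(q)$. This function is nonnegative, convex and homogeneous, and $F(f)=0$ by properness. We must bound $F(\eta)$. Note that $J(q,q')=\frac12(F(q)+F(q'))-F(\frac{q+q'}2)$.

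A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$. Therefore, for $\zeta\in[0,1]$,
$$\zeta F(q)+(1-\zeta)F(q')-F(\zeta q+(1-\zeta)q')\le2J(q,q').\tag{10}$$

**Step 1: changing one coordinate.** Let $q,q'\in[0,2]^c$ differ only in coordinate $r$, and suppose their masses $\sigma=\|q\|_1$ and $\sigma'=\|q'\|_1$ are at least $1/2$. We claim
$$J(q,q')\le C_c\,\omega\,d_t(q_r,q_r').\tag{11}$$
Let $B$ be the total of the other coordinates. If $B=0$, then $J(q,q')=0$. Otherwise the normalized vectors lie on one of the lines in the definition of $\omega$, with parameters $z=q_r/\sigma$ and $z'=q_r'/\sigma'$. Homogeneity and (10) give
$$J(q,q')\le(\sigma+\sigma')\,\omega\max\{d_t(z,z'),\,d_t(1-z,1-z')\}.$$
Now $|z-z'|\le4B|q_r-q_r'|$. Both $z+z'$ and $2-z-z'$ are at least $B(q_r+q_r')/C_c$. Since $B\le2c$, inequality (11) follows.

**Step 2: reduction to the coordinate axes.** Put $\zeta=1/(2c)$. Starting from $\eta$, replace each coordinate $\eta_r$ in turn by $f_r+\zeta(\eta_r-f_r)$. Treat the coordinates with $\eta_r\le f_r$ first.

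At each step, let $q$ be the current vector and let $q'$ be $q$ with coordinate $r$ set to $f_r$. Both dominate $\eta$ during the first phase and dominate $f/2$ during the second. So (10) and (11) apply and give
$$\zeta F(q)\le F(\zeta q+(1-\zeta)q')+C_c\,\omega\,d_t(f_r,\eta_r).$$
The final vector is $\frac1c\sum_r(f+s_re_r)$, where $s_r=(\eta_r-f_r)/2$. By convexity,
$$F(\eta)\le C_c\sum_r\big[\omega\,d_t(f_r,\eta_r)+F(f+s_re_r)\big].$$

**Step 3: one axis.** Write $\Phi(s)=F(f+se_r)$. For $|s|\le f_r/2$, (11) gives
$$\Phi(s)\le\Phi(s)+\Phi(-s)=2J(f+se_r,f-se_r)\le C_c\,\omega\,d_t(f_r+s,f_r-s).\tag{12}$$
If $\eta_r\le2f_r$, this bounds $\Phi(s_r)$ by $C_c\,\omega\,d_t(f_r,\eta_r)$.

Suppose instead that $\eta_r>2f_r$. Put $v_i=2^{-i}s_r$, and let $j$ be the first index with $v_j\le f_r/2$. Iterate the identity $\Phi(s)=2J(f,f+se_r)+2\Phi(s/2)$. Using (11) for $i<j$ and (12) for $i=j$, we obtain
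$$\Phi(s_r)\le C_c\,\omega\sum_{i\le j}\frac{\eta_r}{v_i}\,d_t(v_i).$$
Each $v_i$ lies in $(f_r/4,\eta_r/2)$. The smallest dyadic $u>\max\{v_i,f_r\}$ therefore satisfies $f_r<u<\eta_r$ and $v_i<u<8v_i$. Each $u$ arises from at most three indices $i$, which completes the proof. ∎

### C.3 Conclusion

Apply Lemma C.4 at each $x$ and integrate. By Lemma C.3(a), the first terms contribute at most $C_c\,\omega\log^2(e/t)$.

In the second terms, a dyadic $u$ appears only if $u>\tau_r\ge t/2$, and only at points of $B_u$. There are $O(\log(e/t))$ such values of $u$. By Lemma C.3(b), each contributes at most $C_c\,\omega$.

The event of Lemma C.1 does not depend on the loss, so the bound holds for all proper losses at once. ∎
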